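\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newenvironment{pfof}{\noindent{\em Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Short Proof of the Competitive Ratio of\\
Profit Extracting Procurement Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ray, Mandal, and Narahari study a buyer who procures identical units and
resells them along a concave revenue curve. Their main theorem says that, for
sellers of unit capacity, the auction PEPA earns in expectation a quarter of
the best single price profit from at least two sellers. We give a short proof:
seat the winners of the benchmark in a circle, and count the neighbors that the
random partition separates. No binomial sum, induction, or check of small cases
is needed. With capacities in $[q_{\min},q_{\max}]$, the same count improves
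their ratio for the auction PEPAC from $4\rho$ to $2(1+\rho)$, where
$\rho=q_{\max}/q_{\min}$. This is tight for linear revenue curves. These bounds
concern the profit on the submitted bids and hold for the original auctions.
The accompanying claim that PEPA is truthful fails as stated. We prove that a
modified auction with the same profit is truthful for every concave curve,
provided that sellers cannot overstate their capacities.
\end{abstract}

\section{Introduction}

A retailer or a cloud broker makes money by buying from suppliers and selling
to consumers. She may know the consumer market well and yet have no reliable
distribution for the costs of her suppliers. The optimal auctions of Bayesian
theory \cite{myerson} are then unavailable. A \emph{prior-free} auction instead
guarantees, on every input, a fixed fraction of the profit of a benchmark that
knows all the costs.

A standard design splits the bidders at random into two sides and tries to
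extract from each side the optimal profit of the other. The buyer earns the
smaller of the two optimal profits, so the analysis must bound the expectation
of a minimum. In this paper, we bound the minimum from below by a count of
pairs that have one member on each side. Linearity of expectation then gives
the exact worst case constant.

\section{Prior Art and Contributions}

Iyengar and Kumar \cite{iyengar} design optimal procurement auctions for
capacitated sellers when a prior is known. Ray, Mandal, and Narahari \cite{ray}
treat the prior-free problem. The model, the benchmarks, and the auctions PEPA
and PEPAC below are taken from their paper.

\subsection{Related Work and Research Gaps}

Random sampling with profit extraction, and its ratio of 4 for digital goods,
are due to Fiat et al.\ \cite{fiat}; see also Goldberg et al.\ \cite{goldberg}.
Cary et al.\ \cite{cary} apply the approach to procurement with decreasing
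marginal benefit. Wu et al.\ \cite{wu} give a truthful mechanism for private
capacities and concave revenue, whose extractor uses the highest feasible
price.

The proofs of the ratio 4 known to us rest on one inequality: if $k\ge2$ fair
coins show $H$ heads, then $\E[\min(H,k-H)]\ge k/4$. In \cite{goldberg,ray} it
is obtained from the identity
\[
 \frac1k\sum_{i=1}^{k-1}\min(i,k-i)\binom ki2^{-k}
 =\frac12-\binom{k-1}{\lfloor k/2\rfloor}2^{-k},
\]
whose right side must then be minimized over $k$. The simplest earlier proof
that we know, in Hartline's text \cite{hartline}, reveals the coins one at a
time. It computes the first few values and bounds the later increments
separately at odd and even steps. One can also use the variance of $H$, which
gives $(k-\sqrt k)/2$ and leaves $k=2,3$ to be checked by hand. For unequal
capacities, Ray et al.\ reduce to the same inequality and lose a factor
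$\rho=q_{\max}/q_{\min}$.

\subsection{Contributions}

First, we prove that PEPA is 4-competitive for every concave revenue curve
\cite[Theorems 2 and 3]{ray}. The only probability we compute is that two given
coins show heads and tails, in that order. The reduction to the poorer side,
the use of concavity, and the two-seller tight example follow
\cite{fiat,goldberg,ray}, and we prove them again here. Counting heads followed
by tails is itself a textbook device, familiar from runs and from random cuts
of directed graphs. Our contribution is to apply it to a cycle through the
winners. We have not seen this done for these auctions.

Second, we put weights on the cycle and show that PEPAC is
$2(1+\rho)$-competitive for every concave curve. This implies the ratios in
\cite[Theorems 4--6, 8, and 9]{ray}.

Third, for completeness, we examine truthfulness, which is a separate claim in
\cite{ray} and is not used in the two proofs above. We give counterexamples for
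the original rules, and a repair that leaves the profit unchanged. The repair
uses the highest feasible price, as in Wu et al.\ \cite{wu}. We claim no
priority for truthfulness in this setting, and we have not compared our
constant with theirs.

\section{Sellers with Unit Capacities}
\label{unit}

\subsection{Procurement Auction}

There are $n\ge2$ sellers. Seller $i$ holds one unit and bids a valuation
$v_i$. The buyer obtains revenue $\R(j)$ from $j$ units, and her profit is her
revenue minus her payments. Throughout, $\R$ is concave and $\R(0)=0$. For any
price $v$, the function $j\mapsto\R(j)-jv$ is also concave and vanishes at 0.
Hence, for integers $\ell\ge1$ and $0\le j\le\ell$,
\begin{equation}
\label{concave}
 \R(j)-jv\ \ge\ \frac j\ell\,\bigl(\R(\ell)-\ell v\bigr).
\end{equation}

\subsection{Prior-Free Benchmarks}

For a set $S$ of sellers, let $c_S(j)$ be the valuation of the $j$-th cheapest
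unit held by $S$. We omit the subscript when $S$ contains all sellers. The
optimal single price profit from $S$, and the benchmark that must buy from at
least two sellers, are
\[
 \F(S)=\max_{j\ge0}\bigl(\R(j)-j\,c_S(j)\bigr),\qquad
 \F^{(2)}=\max_{j\ge2}\bigl(\R(j)-j\,c(j)\bigr).
\]
Here $j$ is at most the number of units available, and the term for $j=0$ is 0.

\begin{definition}
An auction is \emph{$\beta$-competitive} if its expected profit is at least
$\F^{(2)}/\beta$ on every bid vector.
\end{definition}

\subsection{Profit Extracting Procurement Auction (PEPA)}

\subsubsection*{Profit Extraction.}
Given a set $S$ and a target $P\ge0$, put $p(j)=(\R(j)-P)/j$. Call $j\ge1$
\emph{feasible} if $S$ holds at least $j$ units and $c_S(j)\le p(j)$. The
extractor takes the largest feasible $j$ and buys the $j$ cheapest units of $S$
at price $p(j)$ each. If no $j$ is feasible, it buys nothing.

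\subsubsection*{PEPA.}
\begin{enumerate}
 \item Place each seller in $S'$ or $S''$ by an independent fair coin.
 \item Compute $F'=\F(S')$ and $F''=\F(S'')$.
 \item Evaluate the extractor on $S'$ with target $F''$ and on $S''$ with target
 $F'$. Carry out the more profitable of the two, choosing either in a tie.
\end{enumerate}

\begin{lemma}
\label{profit}
The profit of PEPA is $\min(F',F'')$.
\end{lemma}
\begin{pfof}
A quantity $j$ is feasible exactly when $\R(j)-j\,c_S(j)\ge P$, and buying it at
price $p(j)$ earns $P$. So the extractor earns $P$ if $P\le\F(S)$ (trivially so
if $P=0$), and 0 otherwise. Thus the smaller target is earned, and a strictly
larger target yields 0.
\end{pfof}

\begin{theorem}
\label{main}
With unit capacities, PEPA is $4$-competitive for every concave $\R$ with
$\R(0)=0$.
\end{theorem}
\begin{pfof}
The profit is never negative, so assume $\F^{(2)}>0$. Write
$\F^{(2)}=\R(k)-kv$, where the benchmark buys from $k\ge2$ sellers of valuation
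at most $v$.

Seat these $k$ sellers in a circle. Let $X$ be the number of them who are in
$S'$ and whose clockwise neighbor is in $S''$. Each seller is counted with
probability $1/4$, so $\E[X]=k/4$.

The side $S'$ contains the $X$ counted sellers, and $S''$ contains their $X$
clockwise neighbors. Each side can therefore supply $X$ units at price $v$, and
(\ref{concave}) gives
\[
 \min(F',F'')\ \ge\ \R(X)-Xv\ \ge\ \frac Xk\,\F^{(2)}.
\]
Take expectations and apply Lemma \ref{profit}.
\end{pfof}

\begin{example}
\label{tight}
The ratio 4 is attained for every linear curve $\R(j)=rj$ with $r>0$. Let two
sellers have valuation $r/2$, and let any others have valuation $2r$. Then
$\F^{(2)}=r$. PEPA earns $r/2$ if the two cheap sellers are separated and 0
otherwise, so its expected profit is $r/4$.
\end{example}

\section{Sellers with Non-Unit Non-Strategic Capacities}
\label{capacity}

\subsection{Setup}

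Seller $i$ now holds $q_i$ units, each of valuation $v_i$. The capacities are
positive integers, the least being $q_{\min}$ and the greatest $q_{\max}$, and
$\rho=q_{\max}/q_{\min}$. We defined $c_S$, $\F(S)$, and the extractor in terms
of units, so they need no change. The resulting auction is PEPAC, and Lemma
\ref{profit} holds for it with the same proof.

\subsection{Prior-Free Benchmark}

Sort the sellers by valuation, with ties in any order, and let $q_{[1]}$ be the
capacity of the first. The benchmark buys units in this order and must reach a
second seller:
\[
 \F^{(2)}=\max_{j>q_{[1]}}\bigl(\R(j)-j\,c(j)\bigr).
\]
Its last winner may sell only part of his capacity.

\subsection{Profit Extracting Procurement Auction with Capacity (PEPAC)}

We use the same circle. A pair of neighbors now counts for the number of units
that each of the two can supply.

\begin{theorem}
\label{weighted}
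PEPAC is $2(1+\rho)$-competitive for every concave $\R$ with $\R(0)=0$. In
particular, it is $4\rho$-competitive, and $4$-competitive when all capacities
are equal.
\end{theorem}
\begin{pfof}
Assume again that $\F^{(2)}=\R(\ell)-\ell v>0$. The $\ell$ units come from
$k\ge2$ sellers of valuation at most $v$ and total capacity $Q\ge\ell$. Number
these sellers $1,\dots,k$, read indices modulo $k$, and put
\[
 w_i=\min(q_i,q_{i+1}),\qquad
 X=\sum_{i=1}^k w_i\,\mathbf 1[\,i\in S',\ i+1\in S''\,].
\]
Summing $q_i+q_{i+1}\le(1+\rho)w_i$ around the circle gives
\[
 \E[X]=\frac14\sum_{i=1}^k w_i\ \ge\ \frac{Q}{2(1+\rho)}.
\]
The counted sellers hold at least $X$ units in $S'$, and their successors hold
at least $X$ units in $S''$. So each side can supply $j=\min(X,\ell)$ units at
price $v$. Since $X\le Q$ and $\ell\le Q$, we have $j/\ell\ge X/Q$. By
(\ref{concave}),
\[
 \min(F',F'')\ \ge\ \R(j)-jv\ \ge\ \frac XQ\,\F^{(2)}.
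\]
Take expectations and apply Lemma \ref{profit}.
\end{pfof}

\begin{example}
Give the two cheap sellers of Example \ref{tight} capacities $q_{\min}$ and
$q_{\max}$. Then $\F^{(2)}=(q_{\min}+q_{\max})r/2$, and the expected profit is
$q_{\min}r/4$. The ratio is exactly $2(1+\rho)$, so Theorem \ref{weighted} is
tight for every pair $q_{\min}\le q_{\max}$. The bound $4\rho$, which is called
tight in \cite[Theorem 5]{ray}, is thus attained only when $\rho=1$.
\end{example}

\section{Sellers with Non-Unit Strategic Capacities}
\label{strategic}

\subsection{Setup}

The proofs of the competitive ratios are complete, and we turn to incentives.
As in \cite{ray}, a seller of type $(v,q)$ may report any $(\hat v,\hat q)$ with
$\hat q\le q$. Selling $x$ units at price $p$ gives him utility $x(p-v)$. An
auction is \emph{truthful} if the true report maximizes this utility for every
outcome of the coins and all reports of the other sellers. The settings of
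Sections \ref{unit} and \ref{capacity} are the special case $\hat q=q$.

Ray et al.\ state that PEPA is truthful, and that PEPAC is truthful with private
capacities if $\R$ is linear \cite[Lemma 2 and Theorem 7]{ray}. There are two
obstacles, and both occur with unit capacities.

\begin{example}
\emph{A loser may want to sell at the winning price.} Let $\R(j)=20$ for all
$j\ge1$, and let the valuations be 12, 13, and 18. While all bids exceed 10, only
$j=1$ can be feasible. Only the lowest bidder can win, and if the opposite side
is nonempty he wins and is paid its lowest bid. The seller of valuation 13
therefore gets utility 0 by bidding truthfully. If he bids 11, he gets $-1$ with
probability $1/2$, gets 5 with probability $1/4$, and gets at least 0 otherwise.
So PEPA is not truthful, even in expectation.
\end{example}

\begin{example}
\emph{A seller may break a tie between the sides.} Let $\R(j)=10j$, and suppose
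each side consists of two sellers with valuations 3 and 6. Then $F'=F''=8$. Both
extractors would buy two units at price 6, but only one is carried out. Let the
seller of valuation 3 on the discarded side bid 1. The target of the opposite
side rises to 9, which it cannot meet, and he now sells at price 6.
\end{example}

\subsection{A Truthful Auction with the Same Profit}

\subsubsection*{Modified PEPAC.}
Form $S'$ and $S''$ and their targets as before. A seller in $S'$ is
\emph{willing} at price $p$ if his reported valuation is at most $p$. A seller in
$S''$ is willing if it is strictly less than $p$. Carry out the following on
\emph{both} sides, each with its own target $P$ and prices $p(j)=(\R(j)-P)/j$.
\begin{enumerate}
 \item Call $j\ge1$ feasible if the sellers of this side who are willing at
 $p(j)$ offer at least $j$ units. If no $j$ is feasible, buy nothing.
 \item Choose the feasible $j$ with the highest price $p(j)$, preferring the
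 larger $j$ among equal prices.
 \item Buy $j$ units at price $p(j)$ from the willing sellers. Visit them in an
 order fixed before the bidding, and take as many units as possible from each.
\end{enumerate}

\begin{theorem}
\label{truthful}
Let $\R$ be concave with $\R(0)=0$, and suppose that sellers cannot overstate
their capacities. Then modified PEPAC is truthful and individually rational.
Its profit is $\min(F',F'')$, so it is $2(1+\rho)$-competitive.
\end{theorem}
\begin{pfof}
A side that trades earns exactly its target. The side $S''$ trades if and only
if $\R(j)-j\,c_{S''}(j)>F'$ for some $j\ge1$, that is, if and only if $F''>F'$.
The side $S'$ trades only if $F'\ge F''$, and it does trade if $F'\ge F''>0$.
Hence at most one side trades, and the profit is $\min(F',F'')$. This is the
profit of PEPAC, so Theorem \ref{weighted} gives the ratio.

Only willing sellers trade, so a true report has nonnegative utility. Now fix
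the partition and all reports except that of one seller, of type $(v,q)$. His
report affects neither the target of his side nor the ranking of quantities in
Step 2. Suppose that a report $(\hat v,\hat q)$ gives him positive utility. Let
$h$ be the quantity then chosen and $\hat x\le\hat q$ the amount he sells, so
that $p(h)>v$.

Under the true report he is also willing at $p(h)$, and he offers $q\ge\hat q$
units. So $h$ is feasible, and the chosen quantity $j$ ranks at least as high as
$h$. In particular $p(j)\ge p(h)$, and he is willing at $p(j)$ under both reports.
It remains to show that the amount $x$ he sells under the true report is at
least $\hat x$.

This is clear if $x\ge\hat q$. If $x<\hat q$, the purchase made under the true
report is still available under the false one. Then $h$ ranks at least as high
as $j$, so $h=j$. The willing sellers ahead of him leave the same unfilled demand
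$d$ in both cases, and $x=\min(q,d)\ge\min(\hat q,d)=\hat x$.
\end{pfof}

For a linear curve $\R(j)=rj$, only the treatment of ties has changed. The price
$p(j)=r-P/j$ is nondecreasing in $j$, so Step 2 picks the largest feasible $j$.
The willing sellers then offer exactly $j$ units, since otherwise $j+1$ would be
feasible. So Step 3 buys the $j$ cheapest units, as the original extractor does.

\section{Conclusion and Future Work}

For concave revenue curves, the ratio 4 of PEPA comes from a single event of
probability $1/4$: a winner lands in $S'$ and his neighbor lands in $S''$.
Weighting these events gives the exact worst case ratio $2(1+\rho)$ of PEPAC. A
modified auction earns the same profit truthfully when capacities cannot be
overstated. Our tight examples concern these particular auctions. We have not
determined the best ratio, as a function of $\rho$, among all truthful
procurement auctions.

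\end{document}
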